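# The Lagrange Principle for $\ell_1$-Valued Operator Constraints in Metric Spaces with and without Poincaré Inequalities

Claude

*Autonomous unpublished manuscript*

We study optimization problems with Lipschitz operator constraints on metric measure spaces where real Lipschitz functions are differentiable almost everywhere. The Lagrange principle for $\ell_1$-valued constraints (at almost every point, for differentiable costs and epi-Lipschitzian constraint sets) is shown to be equivalent to almost everywhere differentiability of $\ell_1$-valued Lipschitz mappings. We then decide whether this property forces the space to consist of pieces of spaces with Poincaré inequalities. In analytic dimension one it does, and so does differentiability for any nonsuperreflexive target. In analytic dimension two it does not: we construct a compact, doubling, purely PI unrectifiable space on which all Lipschitz mappings into $\ell_1$ or the trace class are differentiable almost everywhere. More generally, a Banach lattice with the Radon–Nikodým property admits a purely PI unrectifiable differentiability space if and only if it has finite cotype.

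*Keywords:* Lagrange multipliers, optimization in metric spaces, derivates, Lipschitz differentiability spaces, Poincaré inequalities, complex convexity

*2020 Mathematics Subject Classification:* 49J52, 49K27, 30L99, 46B20

## 1. Introduction

Many variational problems are posed on sets that carry a distance but no linear operations. A general model is

$$\text{minimize } \varphi(w) \quad\text{subject to } w\in W,\ f(w)\in\Theta, \tag{1}$$

where $(W,\rho)$ is a complete metric space, $f$ maps $W$ into a Banach space $X$, and $\Theta\subset X$ is closed.

Multiplier rules for (1) were developed in [12, 19, 21], among other works. Mordukhovich and Mou [22] obtained one for approximately convex sets in a class of spaces $X$ containing all separable ones. Their rule tests the multipliers on *strict* subderivates, that is, on variations available at all nearby points. For Lipschitz data these may carry no information: a nowhere monotone Lipschitz function on the line has strict derivate $\{0\}$ everywhere. One would like to have the *Lagrange principle* itself, which asserts that the Lagrangian $\lambda\varphi+\langle x^*,f\rangle$ has no negative subderivate at all.

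Already on the line this can be expected only at almost every point. We therefore work on *differentiability spaces*, the metric measure spaces on which Rademacher's theorem holds in the form found by Cheeger [6]. Operator constraints raise a further difficulty. The multiplier depends on the point, and so differentiability of each scalarization $\langle x^*,f\rangle$ outside its own null set does not suffice when $X^*$ is nonseparable. The model case within the framework of [22] is $X=\ell_1$.

Cheeger and Kleiner [7] proved differentiability for all targets with the Radon–Nikodým property (RNP) on *PI spaces*, which are doubling and support a Poincaré inequality. Conversely, by Bate and Li [2] and Eriksson-Bique [11], differentiability for *all* such targets forces $W$ to be PI rectifiable; see also [5] for recent related work. Schioppa [23] found a purely PI unrectifiable space on which $\ell_2$-valued Lipschitz mappings are differentiable almost everywhere. Bate and Wald [4] asked which targets admit such spaces. They constructed one, of analytic dimension one, for each superreflexive target, and showed that their spaces fail for every nonsuperreflexive target. The question about $\ell_1$ goes back to [23, (Q2)]; see the discussion after [4, Theorem 1.1]. To our knowledge, no example was known for any nonsuperreflexive target.

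We prove the following results.

- **(A)** On a differentiability space, the Lagrange principle for $\ell_1$-valued Lipschitz constraints holds almost everywhere, for differentiable costs and epi-Lipschitzian sets $\Theta$, if and only if $\ell_1$-valued Lipschitz mappings are differentiable almost everywhere (Theorem 3.2).
- **(B)** These properties hold on a compact, doubling, purely PI unrectifiable space of analytic dimension two. Such a space also exists for the trace class and for every Banach lattice of finite cotype with the RNP (Theorem 5.1, the main result).
- **(C)** Differentiability for a target $X$ forces PI rectifiability if $X$ has no finite cotype, and also if $X$ is not superreflexive and the analytic dimension is one (Theorem 6.2).

Together with [4], this answers the question on targets for all Banach lattices with the RNP, and for all Banach spaces in analytic dimension one. It also shows that the dimension in (B) is the least possible.

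The plan of contracting distances in a branching space and applying the Borel–Cantelli lemma comes from [4, 16, 23]. Our branching space is a relative of those of Laakso [15] and of the two-dimensional complexes used by Lee and Sidiropoulos [17] to obstruct embeddings into $L_1$. The uniform convexity on which [4] relies is unavailable here. The new step is to use two dimensions and integration by parts to produce martingale increments along *complex lines*, where the complex convexity of [10] applies.

Section 2 collects definitions and known facts, and Section 3 proves (A). Section 4 contains the analytic estimates, which are applied in Section 5 to obtain (B). Section 6 proves (C) and ends with some remarks.

Throughout, $(W,\rho)$ is complete and separable, and $\mu\ne0$ is a finite Borel measure on it. We write $B(w;r)$ for closed balls and $d_C$ for the distance to a set $C$. For a mapping $u$ into a Banach space, $\operatorname{Lip}u(w)$ and $\operatorname{lip}u(w)$ denote the upper and lower limits, as $r\downarrow0$, of $r^{-1}\sup_{y\in B(w;r)}\|u(y)-u(w)\|$.

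## 2. Derivates and Differentiability Spaces

We begin with the variations used in [22].

**Definition 2.1 (Derivates).** A vector $v\in X$ is a *subderivate* of $f\colon W\to X$ at $\bar w$ if $(f(w^i)-f(\bar w))/t^i\to v$ for some $w^i\in W$ and $t^i>0$ with $\rho(w^i,\bar w)\le t^i\downarrow0$. The set of subderivates is the *derivate* $D_0f(\bar w)$.

The strict derivate of [22] is a subset of $D_0f(\bar w)$.

**Definition 2.2 (Differentiability spaces).** Let $\phi\colon W\to\mathbb R^N$, $N\ge1$, be Lipschitz. A mapping $f\colon W\to X$ is *differentiable* at $w$ with respect to $\phi$ if there is a unique linear operator $Df(w)$ with $\operatorname{Lip}(f-Df(w)\phi)(w)=0$.

A pair $(U,\phi)$, with $U$ Borel, is a *chart* if every real Lipschitz function is differentiable a.e. on $U$. We call $W$ a *differentiability space* if countably many charts cover almost all of it. It has *analytic dimension* $N$ if these charts all have dimension $N$. It is an *$X$-differentiability space* if, moreover, every Lipschitz mapping into $X$ is differentiable a.e.

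Up to null sets, differentiability does not depend on the charts [4, Lemma 2.6]. By rescaling we may take them to be 1-Lipschitz.

**Definition 2.3 (PI rectifiability).** A *PI space* is a complete metric space with a doubling measure $\nu$ that supports a weak $(1,p)$-Poincaré inequality for some $p<\infty$; see [13]. A Borel set $E\subset W$ is a *PI piece* if some bi-Lipschitz embedding of $E$ into a PI space carries $\mu|_E$ to a measure absolutely continuous with respect to $\nu$. The space $W$ is *PI rectifiable* if countably many PI pieces cover almost all of it, and *purely PI unrectifiable* if every PI piece is null.

A *fragment* is a Lipschitz mapping of a compact subset of $\mathbb R$ into $W$. We use the following published results.

**Proposition 2.4 (Known properties of differentiability spaces).** *Let $W$ be a differentiability space and $(U,\phi)$ a chart of dimension $N$.*

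(i) [3] *For each closed set $C$ we have $\operatorname{Lip}d_C=0$ a.e. on $C$. Moreover, $\limsup_{r\downarrow0}\mu(B(w;2r))/\mu(B(w;r))<\infty$ a.e. Hence the Vitali covering and Lebesgue density theorems hold* [13, Section 3.4].

(ii) [2, Lemma 2.10] *If $W$ is an $X$-differentiability space, so is each closed subset of positive measure, with the restricted measure and charts.*

(iii) [1, Theorem 6.6] *The set $U$ splits into countably many Borel sets, each admitting closed cones $\Gamma_1,\dots,\Gamma_N\subset\mathbb R^N$ with two properties. Nonzero vectors chosen one from each cone are linearly independent. A Borel subset $A$ is null if, for some $l$, the set $\gamma^{-1}(A)$ is Lebesgue null for every fragment $\gamma$ with $(\phi\circ\gamma)'\in\Gamma_l\setminus\{0\}$ a.e.*

(iv) [8, Theorem 5.3] *For a.e. $w\in U$, the velocities $(\phi\circ\gamma)'(0)$ of fragments with $\gamma(0)=w$, and with $0$ a density point of the domain, are dense in $\mathbb R^N$.*

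(v) [2, 7, 11] *A compact PI piece of positive measure is an $X$-differentiability space for every $X$ with the RNP. The space $W$ has this property if and only if it is PI rectifiable.*

By (iv), $c(w):=\min_{|a|=1}\operatorname{lip}\langle a,\phi\rangle(w)$ is positive a.e. on $U$. Every mapping $u$ differentiable at $w$ satisfies

$$c(w)\|Du(w)\|\le\operatorname{lip}u(w)\le\operatorname{Lip}u(w)\le\|Du(w)\|. \tag{2}$$

**Lemma 2.5 (Differentiation relative to a subset).** *Let $C$ be a closed subset of a differentiability space, and let $\|u(y)-u(w)\|\le L\rho(y,w)$ for all $w\in C$ and $y\in W$. At a.e. point of $C$, differentiability of $u|_C$ implies that of $u$.*

**Proof.** If $\operatorname{Lip}d_C(w)=0$, each $y$ lies within $o(\rho(y,w))$ of a point of $C$. Passing to that point changes $u$ and $\phi$ by $o(\rho(y,w))$. $\square$

## 3. The Lagrange Principle on Differentiability Spaces

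Let $T(\bar x;\Theta)$ and $N(\bar x;\Theta)$ be Clarke's tangent and normal cones. A vector $v$ is *hypertangent* to $\Theta$ at $\bar x$ if $x+tv'\in\Theta$ for all $x\in\Theta$ near $\bar x$, all $v'$ near $v$, and all small $t>0$. The set $\Theta$ is *epi-Lipschitzian* at $\bar x$ if such vectors exist, and then they form the interior of $T(\bar x;\Theta)$ [9, Theorem 2.4.8]. This class includes convex sets with interior points and epigraphs of Lipschitz functions.

**Definition 3.1 (Lagrange principle).** The *Lagrange principle holds for $X$* on a differentiability space $W$ if every Lipschitz mapping $f\colon W\to X$ has the following property at a.e. $\bar w$. Let $\varphi$ be Lipschitz and differentiable at $\bar w$, let $\Theta$ be closed and epi-Lipschitzian at $\bar x=f(\bar w)$, and let $\bar w$ be a local minimizer for (1). Then there is $(\lambda,x^*)\ne(0,0)$ with

$$\lambda\ge0,\qquad x^*\in N(\bar x;\Theta),\qquad D_0\big(\lambda\varphi+\langle x^*,f\rangle\big)(\bar w)\subset[0,\infty). \tag{3}$$

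Condition (3) implies $\lambda\vartheta+\langle x^*,v\rangle\ge0$ for all subderivates $(\vartheta,v)$ of $(\varphi,f)$, strict or not. The exceptional set depends only on $f$. It cannot be omitted, as the problem of minimizing $w\in\mathbb R$ subject to $-\max\{w,2w\}\le0$ shows.

**Theorem 3.2 (Lagrange principle and differentiability).** *The Lagrange principle holds for $X$ on every $X$-differentiability space. Conversely, a differentiability space on which it holds for $\ell_1$ is an $\ell_1$-differentiability space.*

**Proof.** *Step 1: existence of multipliers.* Let $f$ be differentiable at $\bar w$, and let Proposition 2.4(iv) hold there. The range of $D(\varphi,f)(\bar w)$ misses the open convex cone $(-\infty,0)\times\operatorname{int}T(\bar x;\Theta)$. Otherwise the velocity of some fragment would be mapped into this cone, and that fragment would contain feasible points of smaller cost arbitrarily close to $\bar w$. Separation gives $(\lambda,x^*)\neq(0,0)$ that vanishes on the range and is nonpositive on the cone. This yields (3).

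*Step 2: subdividing the coordinates.* Suppose that a 1-Lipschitz mapping $f=(f_i)\colon W\to\ell_1$ is not differentiable a.e. on a chart $(U,\phi)$. At a.e. $w\in U$ all $f_i$ are differentiable. Finite sums $\sum\pm f_i$ are 1-Lipschitz, so (2) gives

$$\sum_i\operatorname{Lip}f_i(w)\le\sum_i|Df_i(w)|<\infty .$$

Let $2\delta(w)$ be the decreasing limit of $\operatorname{Lip}\big((f_i)_{i>m}\big)(w)$ as $m\to\infty$. If $\delta(w)=0$, then $f$ is differentiable at $w$. Hence $\delta>0$ on a compact set $K\subset U$ of positive measure.

Choose $s_i>0$ so that, for $w$ outside a set of measure at most $2^{-i}$, the difference quotients of $f_i$ at $w$ are at most $\operatorname{Lip}f_i(w)+2^{-i}$ in modulus on $B(w;s_i)$. Put $\tau_i=2^{-i-1}s_i$. By the Borel–Cantelli lemma, for a.e. $w$, all large $i$, and all $y\in W$,

$$\min\{|f_i(y)-f_i(w)|,\,2\tau_i\}\le(\operatorname{Lip}f_i(w)+2^{-i})\,\rho(y,w). \tag{4}$$

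Let $F\colon W\to\ell_1$ have as its coordinates $\phi_1$ and the functions

$$F_{il}(y)=\int_0^{f_i(y)}\mathbf 1_{[l\tau_i,(l+1)\tau_i)}(t)\,dt,\qquad i\in\mathbb N,\ l\in\mathbb Z .$$

This mapping is Lipschitz. We show that it violates the Lagrange principle at a.e. point of $K$.

*Step 3: two scalarizations living on different scales.* Fix $\bar w\in K$ at which the preceding facts and Proposition 2.4(iv) hold and $\operatorname{Lip}d_K(\bar w)=0$. Write $\delta=\delta(\bar w)$ and $\rho(y)=\rho(y,\bar w)$.

Let $I_i$ be the union of the interval $[l\tau_i,(l+1)\tau_i)$ containing $f_i(\bar w)$ and its two neighbors. Put $h_i(y)=\operatorname{dist}(f_i(y),I_i)$. Each $h_i$ vanishes near $\bar w$ and is a combination of the functions $F_{il}-F_{il}(\bar w)$ with coefficients $0,\pm1$. Any sum of distinct $h_i$ is 1-Lipschitz. Since $h_i(y)\ge(|f_i(y)-f_i(\bar w)|-2\tau_i)^+$, inequality (4) gives

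$$\operatorname{Lip}\Big(\sum_{i>m}h_i\Big)(\bar w)>\delta\quad\text{for all large }m .$$

The same is true relative to $K$. By Dini's theorem these tails tend to zero uniformly on $K$.

Starting with $r_0=1$, we can thus choose sums $H_n$ of the $h_i$ over disjoint finite blocks, points $y_n\in K$, and radii $r_n\downarrow0$ such that

$$H_n\le2^{-n}r_{n-1}\text{ on }K,\quad H_n=0\text{ on }B(\bar w;r_n),\quad r_n<\rho(y_n)\le r_{n-1},\quad H_n(y_n)>\delta\rho(y_n).$$

Let $u_1$ and $u_2$ be the sums of the $H_n$ over odd and even $n$. If $y\in K$ and $\rho(y)\le r_{n-1}$, then $\sum_{m\ne n}H_m(y)\le2^{-n}r_n$. Using $\operatorname{Lip}d_K(\bar w)=0$ again, we obtain on $W$

$$\min\{u_1(y),u_2(y)\}=o(\rho(y)),\qquad \sup_{B(\bar w;r_n/2)}(u_1+u_2)=o(r_n). \tag{5}$$

*Step 4: a problem without multipliers.* With $\chi=\phi_1-\phi_1(\bar w)$, consider the problem

$$\text{minimize }\ \varphi=\chi+\min\{u_1,u_2\}\quad\text{subject to}\quad u_1-2u_2\le\chi,\quad u_2-2u_1\le\chi .$$

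The constraints read $F(w)\in\Theta$, where $\Theta$ is an intersection of two closed half-spaces and has interior points. The cost is differentiable at $\bar w$ by (5). It is nonnegative on the feasible set, so $\bar w$ is a minimizer.

Up to a constant, every admissible Lagrangian equals

$$(\lambda-\nu_1-\nu_2)\chi+(\nu_1-2\nu_2)u_1+(\nu_2-2\nu_1)u_2+o(\rho)$$

with $\lambda,\nu_1,\nu_2\ge0$. By Proposition 2.4(iv), $\chi$ takes values of both signs and of order $r_n$ on $B(\bar w;r_n/2)$. Hence (3) and (5) force $\lambda=\nu_1+\nu_2$. Testing at the points $y_n$ then gives $\nu_1\ge2\nu_2$ and $\nu_2\ge2\nu_1$. Thus all the multipliers vanish. $\square$

## 4. Complex Convexity and Branching Squares

This section prepares the main construction. We first describe its targets.

**Definition 4.1 (The class $\mathcal C_q$).** Let $2\le q<\infty$. A real Banach space $X$ belongs to $\mathcal C_q$ if it has the RNP and is isomorphic to a real-linear subspace of a complex Banach space $Y$ such that, for some $\kappa>0$,

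$$\|y\|^q+\kappa\|z\|^q\le\int_{|\zeta|=1}\|y+\zeta z\|^q\,d\zeta\qquad\text{for all }y,z\in Y. \tag{6}$$

Here $d\zeta$ is normalized arc length.

Inequality (6) is the $q$-uniform PL-convexity of [10]. It holds with $q=2$ in $L_1$ and, by a result of Haagerup included in [10], in the trace class. Separable duals have the RNP, so $\ell_1$ and the trace class belong to $\mathcal C_2$.

Every Banach lattice of finite cotype with the RNP belongs to some $\mathcal C_q$. Indeed, after renorming it is $q$-concave with constant one for some $q\in[2,\infty)$ [18, Sections 1.d and 1.f]. The scalar inequality $\int|y+\zeta z|\,d\zeta\ge(|y|^2+|z|^2/2)^{1/2}$ from [10] holds in its complexification by the lattice functional calculus. Taking norms gives (6) with $\kappa=2^{-q/2}$.

Now equip $I=[0,1]^2$ with the maximum norm. A *square of level $j$* is a triadic square of side $3^{-j}$. For $j\geq1$ it is *central* if it is the middle one of the nine squares in its parent. Let $O_j$ be the union of the interiors of the central squares of level $j$, let $Z_j$ be the set of their centers, and put

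$$t_j(x)=\operatorname{dist}(x,I\setminus O_j)=\big(3^{-j}/2-\operatorname{dist}(x,Z_j)\big)^+ .$$

Since $\partial O_j$ lies in the grid of level $j$,

$$\operatorname{dist}(O_{j'},\partial O_j)\ge3^{-j'}\qquad\text{whenever }j<j'. \tag{7}$$

In particular, each nonzero term of the sequence $(t_j(x))_j$ is at least twice every later term.

Fix $0<p\le1/2$ and let $\Omega=I\times\{0,1\}^{\mathbb N}$. Under the probability $\mathbb P$ on $\Omega$, the point $x$ is uniformly distributed, the digits $a_j$ vanish with probability $p$, and all these variables are independent. Define a pseudometric by

$$d\big((x,a),(y,b)\big)=\max\Big\{|x-y|,\ \sup_j|a_jt_j(x)-b_jt_j(y)|\Big\}.$$

Thus the digit $a_j$ selects one of two sheets over each central square of level $j$. The two sheets meet along the whole boundary of that square.

Let $E_j$ denote averaging over the digits $a_{j+1},a_{j+2},\dots$, with $x$ fixed. Let $\mathcal F_j$ be the finite $\sigma$-algebra generated by $a_1,\dots,a_j$ and the half-open squares of level $j$.

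**Proposition 4.2 (Differentiability on branching squares).** *The measure $\mathbb P$ is doubling for $d$. If $X$ has the RNP and $f\colon(\Omega,d)\to X$ is Lipschitz, then for a.e. $\omega=(x,a)$ there is a linear operator $A$ such that*

$$f(y,b)=f(\omega)+A(y-x)+o\big(d(\omega,(y,b))\big).$$

**Proof.** Put $Q_r=\{y\in I:|y-x|\le r\}$, $\Sigma_r=\{b: b_j=a_j\text{ whenever }t_j(x)>r\}$, and $R_r=Q_r\times\Sigma_r$. Then $B_d(\omega;r/2)\subset R_r\subset B_d(\omega;2r)$. At most one value $t_j(x)$ lies in $(r,2r]$, so $\mathbb P(R_{2r})\le(4/p)\mathbb P(R_r)$. This proves the doubling property.

By the RNP, the derivative $\nabla f$ in $x$ exists a.e. It is the $L_1$-limit of $E_j\nabla f=\nabla E_jf$. If $x$ lies on no $\partial O_i$, then $\nabla E_jf(x,a)$ depends only on $x$ and on the digits $a_i$ with $t_i(x)>0$. Hence $\nabla f$ agrees a.e. with a Borel function on the metric quotient of $(\Omega,d)$, and the Lebesgue differentiation theorem applies.

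Fix a Lebesgue point $\omega$ and subtract the corresponding linear function of $x$ from $f$. We may then assume that $f$ is $L$-Lipschitz and that the mean of $\|\nabla f\|$ over $R_r$ tends to zero. For $\varepsilon>0$ let

$$J=\{j: t_j(x)\le r,\ \max\nolimits_{Q_r}t_j>\varepsilon r\}.$$

For $j\in J$ the rectangle $Q_r$ meets $\partial O_j$. By (7), all but one of these $j$ satisfy $\varepsilon r<3^{-j}\le2r$. Thus $|J|\le n_\varepsilon$, with $n_\varepsilon$ independent of $r$. If $b,b'\in\Sigma_r$ agree on $J$, then $\|f(\cdot,b)-f(\cdot,b')\|\le L\varepsilon r$ on $Q_r$.

Let $s(r)$ be the supremum over $b\in\Sigma_r$ of the oscillation of $f(\cdot,b)$ on $Q_r$. Given $b$, the sequences $b'$ as above occupy at least the fraction $p^{n_\varepsilon}$ of $\Sigma_r$. For one of them the mean of $\|\nabla f(\cdot,b')\|$ over $Q_r$ is therefore $o(1)$, uniformly in $b$. The Euclidean Poincaré inequality and the Lipschitz bound show that $f(\cdot,b')$ has oscillation $o(r)$. Hence $s(r)\le2L\varepsilon r+o(r)$ for every $\varepsilon$, and so $s(r)=o(r)$.

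Finally, changing one digit $j\in J$ changes $f$ on $Q_r$ by at most $2s(r)$, because $t_j$ vanishes somewhere in $Q_r$. Therefore $\|f-f(\omega)\|\le(2n_\varepsilon+1)s(r)+L\varepsilon r$ on $R_r$. Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

Let $f$ be 1-Lipschitz for $d$. With $\sigma_j=a_j-(1-p)$ we have

$$E_jf-E_{j-1}f=\sigma_j\psi_j,\qquad \psi_j:=E_jf|_{a_j=1}-E_jf|_{a_j=0}. \tag{8}$$

The function $\psi_j$ depends on $x,a_1,\dots,a_{j-1}$. It is 2-Lipschitz in $x$ and satisfies $\|\psi_j\|\le t_j$. On each atom of $\mathcal F_{j-1}$, let $\beta_j$ be the supremum of $3^j\|\psi_j\|$ over that atom. Then $\beta_j\le1/2$.

The next estimate is the core of the construction. Its exponent does not depend on $p$.

**Proposition 4.3 (Summability of the gaps between sheets).** *Let $X\in\mathcal C_q$, let $f\colon(\Omega,d)\to X$ be 1-Lipschitz, and put $\alpha=4q+4$. Then $\sum_j\mathbb E\,\beta_j^{\alpha}<\infty$.*

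**Proof.** We may assume that $X\subset Y$ isometrically, with $Y$ as in (6). Positive constants $c,C$ below depend only on $p,q,\kappa$. By integration in $s$, it suffices to show that

$$\sum_j\mathbb P(\beta_j>s)\le Cs^{-4q-3}\qquad\text{for }0<s<1. \tag{9}$$

*Step 1: finding a large Fourier coefficient.* Fix an atom of $\mathcal F_{j-1}$. Parametrize its square by $x=x_0+3^{1-j}z$, $z\in I$, and put $\psi(z)=3^{j-1}\psi_j(x)$. This function is 2-Lipschitz, vanishes near $\partial I$, and has supremum norm $\beta_j/3$. For $\nu\in\mathbb Z^2$ set

$$\xi_1=1+2\pi\mathrm i\nu_1,\qquad\xi_2=\pi\mathrm i(2\nu_2+1),\qquad h_\nu(z)=e^{\xi_1z_1+\xi_2z_2}.$$

The vectors $\int_I\overline{h_\nu}\,\psi$ are the Fourier coefficients of $e^{z_1-\pi\mathrm iz_2}\psi(z)$, whose periodic extension is $C$-Lipschitz. Convolution with the Jackson kernel gives

$$\beta_j/3\le C/n+\sum_{|\nu|\le n}\Big\|\int_I\overline{h_\nu}\,\psi\Big\|\qquad\text{for all }n\in\mathbb N .$$

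Fix $n$ of order $1/s$ so that the first term on the right is at most $s/6$. If $\beta_j>s$, then

$$\Big\|\int_I\overline{h_\nu}\,\psi\Big\|\ge cs^3\qquad\text{for some }|\nu|\le n. \tag{10}$$

*Step 2: producing a complex line.* Fix $|\nu|\le n$ and write $h=h_\nu$. The operator $\Lambda=\xi_2\partial_1-\xi_1\partial_2$ satisfies

$$\Lambda h=0,\qquad\Lambda\bar h=2\xi_2\bar h .$$

Put $g=\Lambda f$ and $g_i=\mathbb E[g\mid\mathcal F_i]$. This $Y$-valued martingale is bounded by $Cn$ and does not depend on $j$.

Let $H=\sigma_jh(z)/3$. Then $|H|\le1$ and $\mathbb E[H\mid\mathcal F_{j-1}]=0$. Averaging over the digits by means of (8) and integrating by parts, we get

$$\mathbb E[Hg\mid\mathcal F_{j-1}]=\frac{p(1-p)}3\int_Ih\,\Lambda\psi=0,$$

$$y_j:=\mathbb E[\bar Hg\mid\mathcal F_{j-1}]=-\frac{2p(1-p)\xi_2}3\int_I\bar h\,\psi .$$

For $|\zeta|=1$, the weight $K_\zeta=1+\operatorname{Re}(\zeta\bar H)$ is nonnegative and has conditional mean one. The two identities above give

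$$\mathbb E[K_\zeta\,g\mid\mathcal F_{j-1}]=g_{j-1}+\zeta y_j/2. \tag{11}$$

*Step 3: telescoping.* The oscillation of $K_\zeta$ on an atom of $\mathcal F_{j+m}$ is at most $Cn3^{-m}$. Replacing $g$ by $g_{j+m}$ in (11) thus produces an error of at most $Cn^23^{-m}$. Jensen's inequality yields

$$\|g_{j-1}+\zeta y_j/2\|^q\le\mathbb E\big[K_\zeta\|g_{j+m}\|^q\mid\mathcal F_{j-1}\big]+Cn^{q+1}3^{-m}.$$

Integrate in $\zeta$, using $\int K_\zeta\,d\zeta=1$ and (6). This gives

$$\kappa\|y_j/2\|^q\le G_j+Cn^{q+1}3^{-m},\qquad G_j:=\mathbb E\big[\|g_{j+m}\|^q\mid\mathcal F_{j-1}\big]-\|g_{j-1}\|^q\ge0 .$$

Since $|\xi_2|\ge\pi$, we can choose $m\le C/s$ so that $G_j\ge cs^{3q}$ on each atom where the inequality in (10) holds for our $\nu$. On the other hand, telescoping gives

$$\sum_j\mathbb E\,G_j\le C(m+1)n^q\le Cs^{-q-1}.$$

The total probability of those atoms, over all $j$, is therefore at most $Cs^{-4q-1}$. There are at most $Cs^{-2}$ frequencies $\nu$, and (9) follows. $\square$

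## 5. Case Study: A Space without PI Pieces

We now bring the two sheets close together near points that the measure rarely visits.

**Theorem 5.1 (Differentiability and multipliers without Poincaré inequalities).** *For each $q\in[2,\infty)$ there is a compact metric space $(W,\rho)$ with a doubling probability measure $\mu$ such that:*

(i) *$W$ is an $X$-differentiability space of analytic dimension two for every $X\in\mathcal C_q$. In particular, the Lagrange principle holds on $W$ for these $X$.*

(ii) *$W$ is purely PI unrectifiable.*

*For $q=2$ this applies to $\ell_1$ and to the trace class.*

**Proof.** The argument has five steps.

*Step 1: definition of the space.* Take $\alpha=4q+4$ and $p=9^{-\alpha}$ in Section 4. Put

$$m_n=2+\Big\lfloor\frac{\log n}{\log(9/p)}\Big\rfloor,\qquad k_1=1,\qquad k_{n+1}=k_n+m_n,\qquad\varepsilon_n=3^{-k_{n+1}},$$

$$\delta_n(x,a)=\max\Big\{\varepsilon_n,\ \operatorname{dist}(x,Z_{k_n}),\ \max_{k_n<j<k_{n+1}}a_jt_j(x)\Big\}.$$

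Let $\tau_j=\min\{t_j,\delta_n\}$ if $j=k_n$, and $\tau_j=t_j$ for all other $j$. The mapping

$$\Psi(x,a)=\big(x,(a_j\tau_j(x,a))_{j\ge1}\big)$$

is continuous from the compact product space $\Omega$ into $\mathbb R^2\times c_0$ with the maximum norm. Let $W=\Psi(\Omega)$, with the induced metric $\rho$, and let $\mu$ be the image of $\mathbb P$. Put $\phi(\Psi(x,a))=x$.

We also write $\rho$ for the pulled-back pseudometric on $\Omega$. The functions $\delta_n$ are 1-Lipschitz for both $d$ and $\rho$. It follows that

$$\rho\le d,\qquad\rho\big((x,a),(y,a)\big)=d\big((x,a),(y,a)\big)=|x-y|. \tag{12}$$

For $i\ge1$ let $k(i)$ be the largest $k_n\le i$. Let $S_i\in\mathcal F_i$ be the event that the squares of levels $k(i),\dots,i$ containing $x$ are all central and that $a_j=0$ for $k(i)<j\le i$. Let $\omega^k$ denote $\omega$ with its $k$th digit reversed. Reversing a fixed digit changes probabilities by a factor of at most $1/p$.

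*Step 2: description of the contracted pairs.* Suppose that $\omega=(x,a)$ and $\omega'=(y,b)$ satisfy $\rho(\omega,\omega')\le r$ and $d(\omega,\omega')>20r$, where $r>0$. Define the integer $i$ by $8r<3^{-i}\le24r$. We claim that $i\ge1$ and:

> $(*)$ $\omega\in S_i$, and after a change of digits that moves $\omega'$ by $d$-distance zero, $\omega'$ lies in the $\mathcal F_i$-atom of $\omega^{k(i)}$.

There is $k$ with $a_k\ne b_k$ such that $t_k>20r$ at the point whose $k$th digit is $1$. Thus $k<i$, and $x,y$ lie in the same open central square $O$ of level $k$. At that point $\tau_k\le r$, so $k=k_n$ for some $n$ and $\delta_n\le r$ there. Hence $\varepsilon_n\le r$, which gives $i<k_{n+1}$ and $k=k(i)$.

Moreover, $\delta_n\le2r$ at both points. Therefore $x$ and $y$ are within $2r$ of the center of $O$. For $k<j\le i$ they lie in the concentric square of level $j$, and $t_j\ge3^{-j}/2-2r>2r$ at both of them. The bound $\delta_n\le2r$ now forces $a_j=b_j=0$.

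For $j<k$, (7) shows that either $t_j=0$ on $O$ or $t_j\ge3^{-k}$ on $O$. In the first case we may replace $b_j$ by $a_j$. In the second case $\tau_j\ge3^{-k}>r$ at both points, since $\varepsilon_m\ge3^{-k}$ for $m<n$. Hence $a_j=b_j$. This proves $(*)$.

It follows from $(*)$ that $d(\omega,(\omega')^{k})\le20r$. Since $k$ is determined by $r$,

$$\mathbb P(B_d(\omega;r))\le\mathbb P(B_\rho(\omega;r))\le(1+1/p)\,\mathbb P(B_d(\omega;20r)).$$

Proposition 4.2 now shows that $\mu$ is doubling.

*Step 3: admissible mappings are small on the contracted pairs.* Let $X\in\mathcal C_q$ and let $f\colon W\to X$ be 1-Lipschitz. By (12) we may regard $f$ as a 1-Lipschitz mapping on $(\Omega,d)$. On each atom of $\mathcal F_i$ put

$$V_i=\mathbf 1_{S_i}\,3^i\sup\|f-E_{k(i)-1}f\|,\qquad\beta_{ij}=\sup\beta_j,$$

with the suprema taken over that atom. We claim that

$$V_i(\omega)+V_i(\omega^{k(i)})\to0\qquad\text{for a.e. }\omega. \tag{13}$$

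If $k(i)\le j\le i$, then $\beta_{ij}=\beta_j$, and $S_i$ has conditional probability at most $(p/9)^{i-j}$ given $\mathcal F_j$. Our choice of $p$ gives

$$\mathbb E\big[\mathbf 1_{S_i}(9^{i-j}\beta_{ij})^\alpha\big]\le9^{j-i}\,\mathbb E\beta_j^\alpha .$$

If $j>i$, each atom of $\mathcal F_j$ occupies at least the fraction $(p/9)^{j-i}$ of its $\mathcal F_i$-atom. Hence $\mathbb E\beta_{ij}^\alpha\le(9/p)^{j-i}\mathbb E\beta_j^\alpha$.

Fix $l\in\mathbb N$ and let

$$T_i=\mathbf 1_{S_i}\max_{k(i)\le j\le i+l}9^{i-j}\beta_{ij}.$$

The last two estimates and Proposition 4.3 give $\sum_i\mathbb E\,T_i^\alpha<\infty$. The same holds for the variables $T_i(\omega^{k(i)})$. Both sequences thus tend to zero a.e.

Since $E_jf\to f$ uniformly, (8) implies

$$V_i\le\mathbf 1_{S_i}\sum_{j\ge k(i)}3^{i-j}\beta_{ij}\le3^{l+1}T_i+3^{-l}.$$

Letting $i\to\infty$ and then $l\to\infty$ proves (13).

*Step 4: proof of* (i). Let $\omega=(x,a)$ satisfy (13) and the conclusion of Proposition 4.2. Take $\omega'=(y,b)$ with $r=\rho(\omega,\omega')>0$ small. If $d(\omega,\omega')\le20r$, then

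$$f(\omega')=f(\omega)+A(y-x)+o(r).$$

Otherwise this expansion holds at $(y,a)$ by (12). Make the change of digits in $(*)$. The function $E_{k(i)-1}f$ then has the same value at $(y,a)$ and $(y,b)$, and so

$$\|f(y,b)-f(y,a)\|\le24r\big(V_i(\omega)+V_i(\omega^{k(i)})\big)=o(r).$$

Thus the expansion holds in both cases, and $A$ is unique by (12). Since $\mathbb R\in\mathcal C_q$, the pair $(W,\phi)$ is a chart. Together with Theorem 3.2, this proves (i).

*Step 5: proof of* (ii). Let $s=\log_3(9/p)$ and $\eta_n=3^{-m_n}\le n^{-1/s}$. Define

$$u_n(x,a)=\eta_n\,a_{k_n}t_{k_n}(x)\in[0,\varepsilon_n].$$

Consider two points at $\rho$-distance $r<\varepsilon_n$. If their $k_n$th digits differ, then $t_{k_n}\le r$ at the point where this digit is $1$. Whether or not the digits differ, the values of $u_n$ thus differ by at most $\eta_nr$. Also, the numbers $\varepsilon_n\le r$ have sum at most $2r$. Consequently $u=(u_n)$ defines a Lipschitz mapping of $W$ into the reflexive space $\ell_{2s}$.

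The events $S_{k_{n+1}-1}$ are independent, with probabilities at least $(p/9)^{m_n}\ge(p/9)^2/n$. Almost every $\omega$ belongs to infinitely many of them. For such $n$ and $k=k_n$ we have $\delta_n(\omega)\le3\varepsilon_n/2$ and $t_k(x)\ge3^{-k}/3$. Reversing $a_k$ changes only one coordinate of $\Psi$, so

$$0<\rho(\omega,\omega^k)\le\tfrac32\varepsilon_n,\qquad\|u(\omega)-u(\omega^k)\|\ge\tfrac13\varepsilon_n .$$

Since $\phi$ takes the same value at these two points, $u$ is almost nowhere differentiable.

Suppose that $W$ had a PI piece of positive measure. We could take it compact. Proposition 2.4(ii),(v) and Lemma 2.5 would then make $u$ differentiable a.e. on it. This contradiction completes the proof. $\square$

## 6. Targets That Force Poincaré Inequalities

We show finally that the cotype and the dimension in the preceding results cannot be improved. For $e\in X$ and $\xi\in\mathbb R^N$, write $e\otimes\xi$ for the operator $\langle\xi,\cdot\rangle e$.

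**Lemma 6.1 (Balancing of increments).** *Suppose that $X$ has no finite cotype, or that $N=1$ and $X$ is not superreflexive. For every $J\in\mathbb N$ there are rules $e_j=e_j(\xi_1,\dots,\xi_{j-1})\in X$, $j\le J$, such that for all $\xi_1,\dots,\xi_J$ in the unit ball of $\mathbb R^N$,*

$$\tfrac18\le\|e_j\|\le1,\qquad\Big\|\sum_{i\le j}e_i\otimes\xi_i\Big\|\le2\qquad(j\le J).$$

**Proof.** In the first case the Maurey–Pisier theorem [20] gives fixed vectors with $\frac12\max|a_j|\le\|\sum a_je_j\|\le\max|a_j|$, and these suffice.

In the second case let $m=2^{J+2}$. By James' theorem [14] there are $x_1,\dots,x_m$ and $x_1^*,\dots,x_m^*$ of norm at most one such that $\langle x_k^*,x_i\rangle$ equals $1/2$ for $i\ge k$ and $0$ for $i<k$. Let $p^0$ be the uniform probability vector in $\mathbb R^m$.

Suppose that $p=p^{j-1}$ is a probability vector with entries at most $2^{j-1}/m$. Choose $k$ with $b:=\sum_{i\ge k}p_i\in[1/4,1/2]$. Put $d_i=p_i$ for $i\ge k$ and $d_i=-p_ib/(1-b)$ for $i<k$. Then $e_j=\sum d_ix_i$ satisfies $b/2\le\|e_j\|\le1$. The vector $p^j=p+\xi_jd$ is again a probability vector, with entries at most $2^j/m$. Finally, $\sum_{i\le j}\xi_ie_i=\sum_i(p^j_i-p^0_i)x_i$ has norm at most $2$. $\square$

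The next proof builds a nondifferentiable mapping from bumps on separated scales, as in [1, 2]. Lemma 6.1 keeps their derivatives from accumulating.

**Theorem 6.2 (Necessity of Poincaré inequalities).** *Let $W$ be an $X$-differentiability space. Suppose that $X$ has no finite cotype, or that $W$ has analytic dimension one and $X$ is not superreflexive. Then $W$ is PI rectifiable.*

**Proof.** Assume the contrary. By Proposition 2.4(v), some Lipschitz mapping $f$ into a space $Z$ with the RNP is not differentiable a.e. on a chart $(U,\phi)$ of dimension $N$. We may take $Z$ to be a separable closed subspace of $\ell_\infty$ and write $f=(f_i)$.

*Step 1: the coordinatewise derivative.* By (2), the formula $A(w)=(Df_i(w))_i$ defines an operator $\mathbb R^N\to\ell_\infty$ for a.e. $w\in U$. Its range lies in $Z$ a.e., by an argument in the spirit of [7].

Indeed, let $\Gamma_l$ be a cone from Proposition 2.4(iii). Consider the Borel set of points $w$ where $A(w)$ is defined and $\operatorname{dist}(A(w)\xi,Z)>0$ for all unit vectors $\xi\in\Gamma_l$. Along any fragment $\gamma$, the RNP gives $A(\gamma(t))(\phi\circ\gamma)'(t)=(f\circ\gamma)'(t)\in Z$ for a.e. $t$ at which $A(\gamma(t))$ is defined. That Borel set is therefore null. Hence $A(w)$ maps a basis into $Z$ for a.e. $w$.

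By Lusin's theorem, and after rescaling $f$, there are a compact set $E\subset U$ of positive measure and constants $\delta,c_0\in(0,1)$ and $D>1$ with the following properties. The mapping $A$ is defined and continuous on $E$. For each $x\in E$ we have $c(x)\ge c_0$, the upper limit in Proposition 2.4(i) is less than $D$, and $F^x=f-A(x)\phi$ is 1-Lipschitz with $\operatorname{Lip}F^x(x)>\delta$.

*Step 2: scalar bumps with small derivatives.* Call $w$ *steep* for a function $g$ if $|g(y)-g(w)|>\delta\rho(y,w)/9$ for some $y$. We claim that for each $\varepsilon\in(0,1)$ there is $\theta(\varepsilon)\in(0,1)$ with this property:

> $(**)$ For every Borel set $E'\subset E$ there are 1-Lipschitz functions $g$ of arbitrarily small supremum norm such that $|Dg|\le\varepsilon$ a.e. on $E$ and the steep points occupy at least the fraction $\theta(\varepsilon)$ of $E'$.

Put $\varepsilon'=c_0\varepsilon$, and let $x\in E'$ be a density point of $E'$. There are points $y$ with $r=\rho(x,y)$ arbitrarily small, and indices $i$, such that $|F^x_i(y)-F^x_i(x)|>\delta r$. The function

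$$g_B(w)=\tfrac12\big(\delta r-|F_i^x(w)-F_i^x(x)|-\varepsilon'\rho(w,x)\big)^+$$

is 1-Lipschitz and vanishes outside $B=B(x;r/\varepsilon')$. It vanishes at $y\in B$ and is at least $\delta r/4$ on $B'=B(x;\delta r/4)$. Thus all points of $B'$ are steep.

For small $r$, continuity of $A$ gives $\operatorname{Lip}g_B\le\varepsilon'$ on $E$. Density and doubling at $x$ give $\mu(E'\cap B')\ge2\theta(\varepsilon)\mu(B)$, where $\theta(\varepsilon)=c_1\varepsilon^{\log_2D}$ and $c_1>0$ depends only on $\delta,c_0,D$. By the Vitali theorem, finitely many disjoint such balls $B$, as small as we wish, cover at least half of $E'$. The maximum $g$ of the corresponding functions $g_B$ satisfies $(**)$, in view of (2).

*Step 3: adding the bumps.* Choose $\tau>0$ so small that

$$c_0(\delta/72-3\tau)>2\tau. \tag{14}$$

Let $\varepsilon_n=2^{-n-2}\tau$, and choose $J_n$ with $(1-\theta(\varepsilon_n))^{J_n}\le2^{-n}$. Divide $\mathbb N$ into consecutive *stages* of lengths $J_1,J_2,\dots$. Starting from $v_0=0$, $C_0=E$, and $r_0=1$, we construct Lipschitz mappings $v_j\colon W\to X$, decreasing compact sets $C_j$, radii $r_j$, and continuous finitely valued functions $\xi_j$ from $C_j$ to the unit ball of $\mathbb R^N$.

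Let $j$ belong to stage $n$. Apply Lemma 6.1, with $J=J_n$, to the earlier functions $\xi_i$ of this stage. This gives a continuous finitely valued mapping $e_j$ on $C_{j-1}$. Extend it to a Lipschitz mapping of $W$ into the unit ball of $X$ that is constant near each point of $C_{j-1}$, and let $L_j$ be its Lipschitz constant.

Apply $(**)$ with $\varepsilon_n$ to the set of points of $E$ that are not steep for any earlier function of this stage. Choose the resulting function $g_j$ so that

$$\|g_j\|_\infty\le4^{-j}\tau r_{j-1},\qquad L_j\|g_j\|_\infty\le\tau,$$

and put $v_j=v_{j-1}+g_je_j$. On a compact set $C_j\subset C_{j-1}$ of nearly full measure in $C_{j-1}$, the function $g_j$ is differentiable and we can choose $\xi_j$ within $1/J_n$ of $Dg_j/\varepsilon_n$.

On $C_j$ we have $Dv_j=\sum_{i\le j}e_i\otimes Dg_i$. By Lemma 6.1, the terms of stage $m$ contribute at most $3\varepsilon_m$ to the norm. Hence $\operatorname{Lip}v_j<\tau$ on $C_j$. Shrinking $C_j$, we may arrange that $\mu(C_{j-1}\setminus C_j)\le4^{-j}\mu(E)$ and that, for some $0<r_j\le r_{j-1}/2$,

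$$\|v_j(y)-v_j(w)\|\le\tau\rho(y,w)\qquad\text{if }w\in C_j,\ \rho(y,w)\le r_j. \tag{15}$$

*Step 4: the contradiction.* The set $C=\bigcap C_j$ has positive measure. The limit $v=\lim v_j$ satisfies $\|v-v_j\|_\infty\le\tau r_j/2$. Let $w\in C$. By (15), $\operatorname{lip}v(w)\le2\tau$. Moreover, if $r_j<\rho(y,w)\le r_{j-1}$, then

$$\big\|v(y)-v(w)-(g_j(y)-g_j(w))e_j(w)\big\|\le3\tau\rho(y,w). \tag{16}$$

As $v$ is bounded, it satisfies the hypothesis of Lemma 2.5. By Proposition 2.4(ii), it is therefore differentiable a.e. on $C$.

By the choice of $J_n$, a.e. $w\in C$ is steep for infinitely many $g_j$. Let $y$ witness steepness for $g_j$. The bound on $\|g_j\|_\infty$ gives $\rho(y,w)\le r_{j-1}$. If $\rho(y,w)\le r_j$, then (15) for $j-1$ and $j$ would give $\delta/72\le3\tau$, contrary to (14). Hence (16) applies, and $\operatorname{Lip}v(w)\ge\delta/72-3\tau$.

By (14) we obtain $\operatorname{lip}v(w)<c_0\operatorname{Lip}v(w)$. This contradicts (2). $\square$

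**Corollary 6.3 (Classification).**

(i) *Let $X$ be a Banach lattice with the RNP. A purely PI unrectifiable $X$-differentiability space exists if and only if $X$ has finite cotype.*

(ii) *Let $X$ be any Banach space. Such a space of analytic dimension one exists if and only if $X$ is superreflexive.*

(iii) *On a differentiability space of analytic dimension one, the Lagrange principle holds for $\ell_1$ if and only if the space is PI rectifiable.*

**Proof.** Assertion (i) follows from Theorems 5.1 and 6.2 and the discussion after Definition 4.1. In (ii), necessity follows from Theorem 6.2. Existence is due to Bate and Wald [4, Theorem 1.1], since every superreflexive space has an equivalent uniformly convex norm of power type. Assertion (iii) combines Theorems 3.2 and 6.2 with Proposition 2.4(v). $\square$

In particular, the Lagrange principle for $\ell_1$ fails on the spaces of [4, Theorem 1.1], although every scalar Lipschitz function on them is differentiable a.e.

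**Remark 6.4 (Dependence on the exponent).** No single space can serve for all $q$ in Theorem 5.1. To see this, take distinct unit basis vectors of $\ell_q$ as the $e_j$ in Step 3 of the proof of Theorem 6.2. We can choose $J_n\le Cn\varepsilon_n^{-\log_2D}$, and stage $n$ then contributes at most $\varepsilon_nJ_n^{1/q}$ to the derivative. For $q>\log_2D$, this is at most $2^{-n-1}\tau$ once $\varepsilon_n$ is small enough. The rest of the proof is unchanged. Hence a space that is an $\ell_q$-differentiability space for arbitrarily large finite $q$ is PI rectifiable.

**Remark 6.5 (What remains open).** In analytic dimension at least two, we do not decide the case of targets that have the RNP and finite cotype but belong to no class $\mathcal C_q$. Also, Definition 3.1 concerns Lipschitz data, epi-Lipschitzian sets, and almost every point. It does not cover equality constraints, and it complements rather than replaces the rule of [22], which applies at every minimizer.

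## References

[1] D. Bate: Structure of measures in Lipschitz differentiability spaces, *J. Amer. Math. Soc.* 28 (2015) 421–482.

[2] D. Bate, S. Li: Differentiability and Poincaré-type inequalities in metric measure spaces, *Adv. Math.* 333 (2018) 868–930.

[3] D. Bate, G. Speight: Differentiability, porosity and doubling in metric measure spaces, *Proc. Amer. Math. Soc.* 141 (2013) 971–985.

[4] D. Bate, P. Wald: Shortcut Laakso spaces, pure PI unrectifiability and differentiability of Lipschitz functions, arXiv:2510.25715 (2025).

[5] I. Caamaño, S. Eriksson-Bique, E. Soultanis: Embeddability and rectifiability of Lipschitz differentiability spaces, arXiv:2609.06700 (2026).

[6] J. Cheeger: Differentiability of Lipschitz functions on metric measure spaces, *Geom. Funct. Anal.* 9 (1999) 428–517.

[7] J. Cheeger, B. Kleiner: Differentiability of Lipschitz maps from metric measure spaces to Banach spaces with the Radon–Nikodým property, *Geom. Funct. Anal.* 19 (2009) 1017–1028.

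[8] J. Cheeger, B. Kleiner, A. Schioppa: Infinitesimal structure of differentiability spaces, and metric differentiation, *Anal. Geom. Metr. Spaces* 4 (2016) 104–159.

[9] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[10] W. J. Davis, D. J. H. Garling, N. Tomczak-Jaegermann: The complex convexity of quasi-normed linear spaces, *J. Funct. Anal.* 55 (1984) 110–150.

[11] S. Eriksson-Bique: Characterizing spaces satisfying Poincaré inequalities and applications to differentiability, *Geom. Funct. Anal.* 29 (2019) 119–189.

[12] H. O. Fattorini, H. Frankowska: Necessary conditions for infinite-dimensional control problems, *Math. Control Signals Systems* 4 (1991) 41–67.

[13] J. Heinonen, P. Koskela, N. Shanmugalingam, J. T. Tyson: *Sobolev Spaces on Metric Measure Spaces*, Cambridge University Press, Cambridge (2015).

[14] R. C. James: Some self-dual properties of normed linear spaces, in: *Symposium on Infinite-Dimensional Topology*, Ann. of Math. Studies 69, Princeton University Press, Princeton (1972) 159–175.

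[15] T. J. Laakso: Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality, *Geom. Funct. Anal.* 10 (2000) 111–123.

[16] E. Le Donne, S. Li, T. Rajala: Ahlfors-regular distances on the Heisenberg group without biLipschitz pieces, *Proc. London Math. Soc.* 115 (2017) 348–380.

[17] J. R. Lee, A. Sidiropoulos: Near-optimal distortion bounds for embedding doubling spaces into $L_1$, in: *Proc. 43rd ACM Symposium on Theory of Computing* (2011) 765–772.

[18] J. Lindenstrauss, L. Tzafriri: *Classical Banach Spaces II: Function Spaces*, Springer, Berlin (1979).

[19] X. Liu, Q. Lü, H. Zhang, X. Zhang: Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[20] B. Maurey, G. Pisier: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, *Studia Math.* 58 (1976) 45–90.

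[21] M. McAsey, L. Mou: A multiplier rule on a metric space, *J. Math. Anal. Appl.* 337 (2008) 1064–1071.

[22] B. S. Mordukhovich, L. Mou: Necessary conditions for nonsmooth optimization problems with operator constraints in metric spaces, *J. Convex Analysis* 16 (2009) 913–937.

[23] A. Schioppa: An example of a differentiability space which is PI-unrectifiable, arXiv:1611.01615 (2016).
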